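\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{notation}{Notation}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\F}{\mathrm{F}}

\begin{document}
\title{Distributed Newton Optimization without Convexity\\ and with Optimal Round Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each node of a communication network holds a function, and the nodes seek a minimizer of the average of these functions. Marelli, Xu, Fu and Huang gave a consensus-based Newton method that converges near a local minimizer, and converges globally if the average is strongly convex. This work obtains global guarantees without convexity and without any bound on the Hessians. First, we construct a randomized consensus-based Newton method with which every node finds an $\epsilon$-approximate second order stationary point in $O(\tau\Delta\sqrt{\delta}\,\epsilon^{-3/2})$ communication rounds, plus an additive logarithmic term. Here $\tau$ is the averaging time of the network, $\delta$ is the Lipschitz constant of the Hessians and $\Delta$ is the initial optimality gap. On undirected networks, $\tau$ can be replaced by $(1-\lambda_2)^{-1/2}$, where $\lambda_2$ is the rate of average consensus. Second, for strict saddle objectives, we show that from every initialization all nodes converge almost surely to the same local minimizer, at rate $\lambda_2$ per round. Finally, we prove that the leading terms of both round bounds are optimal, up to absolute constants, among zero-respecting methods.
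\end{abstract}

\section{Introduction}

Many estimation and learning tasks in networked systems amount to minimizing a sum of functions, each known to one device. The devices exchange messages only with their neighbors, so a natural measure of cost is the number of communication rounds. The sum is often nonconvex, as in target localization from range measurements. We place our result among the existing ones using three criteria.

The first criterion is how information is aggregated. With a central server~\cite{ghosh}, or by flooding the network~\cite{zhang}, one can run essentially centralized Newton iterations. This takes either special infrastructure or, at every iteration, at least as many rounds as the diameter of the network. Methods based on average consensus only form weighted sums of the messages of neighbors. They need neither routing nor node identifiers.

The second criterion is the order of the derivatives. Distributed first order methods can avoid saddle points~\cite{dsk}, and do so in polynomial time~\cite{vlaski,tziotis}. In the centralized setting, the cubic regularized Newton method reaches an approximate second order stationary point with gradient norm $\epsilon$ in $O(\epsilon^{-3/2})$ iterations~\cite{np}. This order is optimal~\cite{cdhs1}, and deterministic first order methods cannot attain it in high dimension~\cite{cdhs2}.

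The third criterion is the class of objectives for which a global guarantee holds. Consensus-based Newton methods go back to Newton--Raphson consensus~\cite{vzcps}. Marelli et al.~\cite{mxfh} proposed a variant designed for speed. They state local convergence near a nondegenerate local minimizer (their Theorem~2), and global convergence, without a rate, when the average is strongly convex and the local Hessians are bounded and Lipschitz (their Theorem~3). Their approximate eigenvalue analysis leads to the local rate $\sqrt{\lambda_2}$ when the second eigenvalue $\lambda_2$ of the consensus matrix is real and positive. For strongly convex objectives and undirected networks, Liu et al.~\cite{liu} proved a global linear rate, and the local rate $\lambda_2^{m/2}$ per iteration when $m$ consensus steps are used. Global complexity bounds for convex objectives are given in~\cite{dsdg} and, most recently, in~\cite{agafonov,hu}. The last two works match the iteration counts of their centralized counterparts, at the price of a multiplicative logarithmic factor in the number of rounds. We know of no earlier consensus-based method that attains the order $\epsilon^{-3/2}$ on nonconvex objectives.

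This work removes strong convexity and the Hessian bound from the global convergence theorem of~\cite{mxfh}, using a new update with messages of the same size. We make three contributions. (1)~Assuming only Lipschitz Hessians and an objective bounded below, all nodes reach approximate second order stationarity in $O(\tau\Delta\sqrt\delta\,\epsilon^{-3/2})$ rounds, plus an additive logarithmic term. Under the Lipschitz condition of~\cite{mxfh}, the leading term contains no logarithm. It involves neither the dimension, nor the number of nodes, nor the differences between the local functions. (2)~For strict saddle objectives, all nodes converge almost surely, from any initialization, to one local minimizer at rate $\lambda_2$ per round. This includes all objectives of~\cite[Theorem~3]{mxfh}, and extends to the quartic localization problem of that paper, which its global theorem does not cover. (3)~We prove a matching lower bound. For undirected networks, with somewhat longer messages, we obtain matching bounds with $(1-\lambda_2)^{-1/2}$ in place of $\tau$.

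Section~\ref{sec:problem} sets up the problem. Section~\ref{sec:method} describes the method and its consensus errors. Sections~\ref{sec:global},~\ref{sec:local} and~\ref{sec:lower} establish the three contributions in turn, and Section~\ref{sec:conclusion} concludes. Two perturbation lemmas are proved in the appendices.

\section{Problem statement}\label{sec:problem}

\begin{notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_\F$ for the Frobenius norm. For a symmetric matrix $H$, $\lambda(H)$ is its smallest eigenvalue and $H_+$ results from setting its negative eigenvalues to zero. The map $H\mapsto H_+$ is the projection onto a convex cone, so it is nonexpansive in $\|\cdot\|_\F$. A bold symbol $\bv=\mathrm{col}(v^1,\dots,v^I)$ stacks one scalar, vector or matrix per node. Its mean is $\bar v$, and $\tilde\bv=\bv-\bar v$, where the subtraction acts on each entry. We put
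\[
|\bv|_q=\Big(\frac1I\sum_{i=1}^I\|v^i\|^q\Big)^{1/q},
\]
using the Frobenius norm for matrix entries. An $I\times I$ matrix acts on a stack by forming linear combinations of its entries. Finally, $A=\frac1I\mathbf 1\mathbf 1^\top$ and $\Id$ is the identity matrix.
\end{notation}

There are $I\ge2$ nodes. Node $i$ has access to the gradient and Hessian of $f^i:\R^N\to\R$, and starts from an arbitrary point $x_0^i$. The objective is
\[
f(x)=\frac1I\sum_{i=1}^If^i(x).
\]
As in~\cite{mxfh}, the network may be directed and is described by a doubly stochastic primitive matrix $W=[w^{i,j}]$, where $w^{i,j}$ is the gain of the link from $j$ to $i$. In one \emph{round}, each node sends a message to its out-neighbors. Let
\[
\lambda_2=\rho(W-A),\qquad \tau=\min\{t\ge1:\|W^t-A\|\le1/2\},
\]
with $\rho$ the spectral radius. If $W$ is normal, then $\tau\le\lceil(1-\lambda_2)^{-1}\rceil$.

\begin{assumption}\label{as:smooth}
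The function $f$ is bounded below. There are $\delta>0$ and $\omega\ge1$ such that, for all $i$, $x$ and $y$,
\[
\|\nabla^2f^i(x)-\nabla^2f^i(y)\|\le\delta\|x-y\|,\qquad
\|\nabla^2f^i(x)-\nabla^2f^i(y)\|_\F\le\omega\delta\|x-y\|.
\]
\end{assumption}

The Lipschitz condition of~\cite{mxfh} is the case $\omega=1$. If only the first inequality is known, one can take $\omega=\sqrt N$. Our bounds depend on $\omega$ only through $\log(2\omega)$.

\begin{defn}
A point $x$ is \emph{$\epsilon$-stationary} if $\|\nabla f(x)\|\le\epsilon$ and $\lambda(\nabla^2f(x))\ge-\sqrt{\delta\epsilon}$.
\end{defn}

Throughout, $\Delta>0$ is an upper bound on $f(\bar x_0)-\inf f$, and
\[
\Lambda=\Delta\sqrt\delta\,\epsilon^{-3/2}.
\]
The nodes share a source of random bits. These do not depend on the problem data and can be stored in advance.

\section{Proposed method}\label{sec:method}

The method uses a curvature threshold $\theta$ and a radius $r$, given by
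\begin{equation}\label{eq:par}
\theta=\frac{\sqrt{\delta\epsilon}}4,\qquad r=\frac{\eta\theta}{\delta}.
\end{equation}
Here $\eta>0$ is a small absolute constant. In the proofs, $C$ denotes absolute constants that do not depend on $\eta$, and $\eta$ is fixed small enough to satisfy finitely many inequalities of the form $C\sqrt\eta\le1$. The constants hidden in $O(\cdot)$ in the theorems may depend on $\eta$, and are thus absolute too. Note that $\Delta/(\theta r^2)=64\Lambda/\eta^2$.

\subsection{Repeated average consensus}

Each iteration applies $P=W^m$, where $m=\tau\lceil1+2\log_2(\omega/\eta)\rceil$. This number of rounds does not depend on $\epsilon$. Clearly $PA=AP=A$.

\begin{lem}\label{lem:mix}
For $q\in\{2,4\}$ and every stack $\bv$,
\begin{equation}\label{eq:mix}
|(P-A)\bv|_q\le\frac\eta\omega|\bv|_q.
\end{equation}
\end{lem}
\begin{IEEEproof}
The matrix $P-A=(W^\tau-A)^{m/\tau}$ has norm at most $(\eta/\omega)^2/2$ on $\ell^2$ and at most $2$ on $\ell^\infty$. By the Riesz--Thorin theorem, its norm on $\ell^4$ is at most the geometric mean of these numbers. This proves the scalar case. For vector or matrix entries, apply the scalar case to $\langle v^i,\xi\rangle$ with $\xi$ standard Gaussian, raise to the power $q$ and take expectations.
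\end{IEEEproof}

\subsection{The iterations}

A step has two parts. The first is a regularized Newton step within a trust region. For a vector $g$ and a symmetric matrix $H$, let
\begin{equation}\label{eq:p}
\mu(H)=2\max\{0,\theta-\lambda(H)\},\qquad
p(g,H)=\underset{\|p\|\le r}{\arg\min}\;g^\top p+\tfrac12p^\top(H+\mu(H)\Id)p.
\end{equation}
The minimizer is unique, because
\begin{equation}\label{eq:sc}
H+\mu(H)\Id\succeq(\theta+\mu(H)/2)\Id.
\end{equation}

The second part follows negative curvature. Let $\nu(H)$ be the smallest $\nu\ge\theta$ for which $\|(-H-\nu\Id)_+\|_\F\le\theta$, and let $\Pi$ be the projection onto the unit ball. For $z\in\{-1,1\}^N$, put
\begin{equation}\label{eq:v}
Y(H)=\theta^{-1}(-H-\nu(H)\Id)_+,\qquad v(H,z)=\frac r2\,\Pi(Y(H)z).
\end{equation}
Thus $Y(H)$ retains only eigenvectors whose eigenvalues are within $\theta$ of the smallest one. It vanishes if $\lambda(H)\ge-\theta$.

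Let $z_0,z_1,\dots$ be independent and uniform on $\{-1,1\}^N$, and common to all nodes. Let $\alpha_k\in\{0,1\}$ be a common step size, so that an iteration with $\alpha_k=0$ only improves consensus. Writing $\ell^i(x)=\nabla^2f^i(x)x-\nabla f^i(x)$, the method is
\begin{align}
\hat x_k^i&=\sum_jP^{i,j}x_k^j,\label{eq:xhat}\\
p_k^i&=p\big(H_k^i\hat x_k^i-l_k^i,\,H_k^i\big),\qquad s_k^i=\alpha_k\big[p_k^i+v(H_k^i,z_k)\big],\label{eq:step}\\
x_{k+1}^i&=\hat x_k^i+s_k^i,\label{eq:x}\\
l_{k+1}^i&=\sum_jP^{i,j}\big[l_k^j+\ell^j(x_{k+1}^j)-\ell^j(x_k^j)\big],\label{eq:l}\\
H_{k+1}^i&=\sum_jP^{i,j}\big[H_k^j+\nabla^2f^j(x_{k+1}^j)-\nabla^2f^j(x_k^j)\big],\label{eq:H}
\end{align}
with $l_0^i=\ell^i(x_0^i)$ and $H_0^i=\nabla^2f^i(x_0^i)$. The sums giving $\hat x_{k+1}^i$, $l_{k+1}^i$ and $H_{k+1}^i$ are formed during the same $m$ rounds. Hence $x_k^i$ is available after $mk$ rounds, and a message consists of two vectors and one symmetric matrix. The output of node $i$ at iteration $k$ is $y_k^i=\hat x_k^i+p_k^i$.

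\subsection{Comparison with related algorithms}

Equations~\eqref{eq:l}--\eqref{eq:H} apply dynamic average consensus~\cite{zhu} to the variables of~\cite{vzcps}. Their combination with consensus on $x$ appears as Algorithm~B in~\cite{mxfh}. The main algorithm of~\cite{mxfh} tracks gradients instead. A move of length $r$ changes a gradient by an amount proportional to $r$ and to the size of the Hessian. It changes the affine function $y\mapsto\nabla^2f^i(x)y-\ell^i(x)$ by only $O(\delta r^2)$ near $x$. For this reason we need no Hessian bound, and a fixed $m$ suffices. Moreover, $H_k^i\hat x_k^i-l_k^i$ does not depend on the choice of origin, so the drift towards zero reported for Algorithm~B does not occur.

Regularized trust region steps are standard in centralized optimization, see e.g.~\cite{crrw}. So is giving a random sign to a direction of negative curvature~\cite{curtis,li}. A network poses two further difficulties. First, nearly equal Hessians can have unrelated extreme eigenvectors, so local escape steps may cancel under averaging. The map $Y$ avoids this, since its modulus of continuity depends neither on the dimension nor on eigenvalue gaps. Second, with unbounded curvature, a small disagreement between nodes can increase $f$ by an arbitrary amount. We therefore measure progress along an auxiliary sequence, which stays close to the average iterate.

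\subsection{Error dynamics}\label{sec:errors}

Replacing $f^i(x)$ by $f^i(rx)/(\theta r^2)$ rescales the iterates and changes nothing else. Unless stated otherwise, all remaining lemmas and proofs, except in Section~\ref{sec:lower}, use these units, in which
\[
\theta=r=1,\qquad\delta=\eta,\qquad\|s_k^i\|\le2\alpha_k.
\]
A point is then $\epsilon$-stationary if $\|\nabla f\|\le16/\eta$ and $\lambda(\nabla^2f)\ge-4$ there.

\begin{notation}
Let $G_k^i(y)=H_k^iy-l_k^i$, the estimate of $\nabla f(y)$ at node $i$. The initial data enter through the following scale-free numbers:
\[
D=\max_i\Big(\frac{\|x_0^i-\bar x_0\|}{r}+\frac{\|H_0^i\|_\F}{\theta}+\frac{\|G_0^i(\bar x_0)\|}{\theta r}\Big),\qquad M=\frac{I(1+D)}\eta.
\]
Define $c_0=\bar x_0$, $c_{k+1}=c_k+\bar s_k$, and $\phi_0=M$, $\phi_{k+1}=(\phi_k+\alpha_k)/2$. Note that $\phi_k\le2$ for $k\ge\log_2M$. The error of node $i$ is
\[
t_k^i=\|\hat x_k^i-c_k\|+\|H_k^i-\nabla^2f(c_k)\|+\|G_k^i(c_k)-\nabla f(c_k)\|.
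\]
\end{notation}

Fix $y\in\R^N$ and let $T_k^i(y)=\nabla f^i(x_k^i)+\nabla^2f^i(x_k^i)(y-x_k^i)$. Then $\|T_k^i(y)-\nabla f^i(y)\|\le\frac\eta2\|x_k^i-y\|^2$, and~\eqref{eq:l}--\eqref{eq:H} give $\bG_{k+1}(y)=P[\bG_k(y)+\mathbf T_{k+1}(y)-\mathbf T_k(y)]$. Since $P$ preserves means, $\bar G_k=\bar T_k$ and $\bar H_k=\frac1I\sum_i\nabla^2f^i(x_k^i)$. Therefore
\begin{equation}\label{eq:mean}
\|\bar H_k-\nabla^2f(y)\|\le\eta|\bx_k-y|_4,\qquad
\|\bar G_k(y)-\nabla f(y)\|\le\tfrac\eta2|\bx_k-y|_4^2.
\end{equation}
For the deviations from the means, and each $q\in\{2,4\}$ for which~\eqref{eq:mix} holds,
\begin{align}
|\tilde\bH_{k+1}|_q&\le\eta|\tilde\bH_k|_q+\eta^2\big(|\bx_k-y|_4+|\bx_{k+1}-y|_4\big),\label{eq:Hrec}\\
\tilde\bG_{k+1}(y)&=(P-A)\big(\tilde\bG_k(y)+\mathbf R_k\big),\qquad
|\mathbf R_k|_2\le\tfrac\eta2\big(|\bx_k-y|_4^2+|\bx_{k+1}-y|_4^2\big),\label{eq:Grec}
\end{align}
where $\mathbf R_k=\mathbf T_{k+1}(y)-\mathbf T_k(y)$.

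\begin{lem}\label{lem:track}
(a) Let $P$ be any matrix with $PA=AP=A$ that satisfies~\eqref{eq:mix} for $q=2$. Run~\eqref{eq:step}--\eqref{eq:H} with any rule for $\hat\bx_k$ such that
\begin{equation}\label{eq:T}
|\hat\bx_k-c_k|_4\le8\eta\phi_k\quad\text{for all }k.
\end{equation}
Then
\[
|\bx_k-c_k|_4\le8\phi_k,\qquad|\tilde\bH_k|_2\le\eta\phi_k,\qquad|\tilde\bG_k(c_k)|_2\le\eta\phi_k^2,
\]
and $|\mathbf t_k|_2\le C\eta\phi_k$ whenever $\phi_k\le2$.

(b) For $P=W^m$ and the rule~\eqref{eq:xhat}, condition~\eqref{eq:T} holds. In addition, $c_k=\bar x_k$ and $|\tilde\bH_k|_4\le\eta\phi_k$.
\end{lem}
\begin{IEEEproof}
(a) The three bounds hold at $k=0$ by the choice of $M$. Suppose they hold at $k$. Then
\[
|\bx_{k+1}-c_{k+1}|_4\le8\eta\phi_k+4\alpha_k\le8\phi_{k+1},\qquad
|\bx_k-c_{k+1}|_4\le8\phi_k+2\alpha_k\le16\phi_{k+1}.
\]
Take $y=c_{k+1}$. From~\eqref{eq:Hrec}, $|\tilde\bH_{k+1}|_2\le26\eta^2\phi_{k+1}\le\eta\phi_{k+1}$. Also,
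\[
|\tilde\bG_k(c_{k+1})|_2\le\eta\phi_k^2+2\alpha_k\eta\phi_k\le4\eta\phi_{k+1}^2,
\]
so~\eqref{eq:Grec} gives $|\tilde\bG_{k+1}(c_{k+1})|_2\le164\eta^2\phi_{k+1}^2\le\eta\phi_{k+1}^2$. This closes the induction. Adding~\eqref{eq:T} and~\eqref{eq:mean} with $y=c_k$, we get $|\mathbf t_k|_2\le17\eta\phi_k+33\eta\phi_k^2$.

(b) Here $\bar x_{k+1}=\bar x_k+\bar s_k$, so $c_k=\bar x_k$. Lemma~\ref{lem:mix} gives $|\hat\bx_k-c_k|_4\le\eta|\bx_k-c_k|_4$. Thus~\eqref{eq:T} at time $k$ follows from the induction hypothesis in~(a). The induction for $\tilde\bH_k$ now also works with $q=4$.
\end{IEEEproof}

\section{Step size selection for optimal global complexity}\label{sec:global}

In this section we use only Assumption~\ref{as:smooth}. The nodes begin and end with pure consensus, and take a random number of full steps in between. The following is our main result.

\begin{thm}\label{thm:main}
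Let Assumption~\ref{as:smooth} hold, let $\epsilon>0$, and let $k_0\ge\log_2M$ be an integer. Draw a common $K$ uniformly from $\{0,\dots,\bar K-1\}$, independently of the $z_k$, where $\bar K=\lceil800\Delta/(\theta r^2)\rceil$. Put $\alpha_k=1$ for $k_0\le k<k_0+K$ and $\alpha_k=0$ otherwise. With probability at least $3/4$, there is an $\epsilon$-stationary point $y$ such that, for every node $i$ and every $j\ge0$,
\[
y^i_{2k_0+K+j}\ \text{ is $\epsilon$-stationary and }\ \|y^i_{2k_0+K+j}-y\|\le r\,2^{-j/2}.
\]
The outputs for $j=0$ take $O(\Lambda+k_0)$ gradient and Hessian evaluations per node and
\[
O\Big(\tau\log(2\omega)\big(\Delta\sqrt\delta\,\epsilon^{-3/2}+k_0\big)\Big)
\]
rounds. If $W$ is symmetric, the variant in Section~\ref{sec:undirected} achieves the same with $\tau$ replaced by $(1-\lambda_2)^{-1/2}$. Its messages carry $O(\log I)$ additional vectors.
\end{thm}

\begin{rem}
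The quantities $I$ and $D$ appear only in the additive term $k_0$, and only through their logarithms, so crude upper bounds on them are enough. On an expander of bounded degree, $\tau=O(1)$ while the diameter is of order $\log I$. For $\omega=1$, the leading term is then smaller, by this factor, than the cost of running the cubic regularized Newton method with exact aggregation.
\end{rem}

\subsection{Directed networks}\label{sec:directed}

We first record how the two parts of the step respond to errors. Neither estimate involves $\|g\|$ or the largest eigenvalue of the Hessian. The proofs are in the appendices.

\begin{lem}\label{lem:p}
Let $H,H'$ be symmetric and $g'=g+e+H'd$. If $\|d\|+\|e\|+\|H'-H\|\le t$, then $\|p(g',H')-p(g,H)\|\le5\sqrt t$.
\end{lem}

\begin{lem}\label{lem:v}
Let $\bH$ be a stack of symmetric matrices and $h=|\tilde\bH|_2$. Let $z$ be uniform on $\{-1,1\}^N$ and $\bar v=\frac1I\sum_iv(H^i,z)$. Then $\E\bar v=0$ and $\E[\bar v^\top\bar H\bar v]\le h$. If moreover $\lambda(\bar H)\le-2$ and $h\le1/150$, then
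\[
\E[\bar v^\top\bar H\bar v]\le h-\frac{|\lambda(\bar H)|-1}{64}.
\]
\end{lem}

\begin{notation}
Let $p_k=p(\nabla f(c_k),\nabla^2f(c_k))$ and $\bar v_k=\frac1I\sum_iv(H_k^i,z_k)$. We call $c_k$ \emph{settled} if
\[
\lambda(\nabla^2f(c_k))\ge-3\quad\text{and}\quad\|p_k\|\le1/2.
\]
We write $\E_k$ for the expectation given $z_0,\dots,z_{k-1}$.
\end{notation}

Lemma~\ref{lem:p}, with $d=\hat x_k^i-c_k$ and $e=G_k^i(c_k)-\nabla f(c_k)$, gives
\begin{equation}\label{eq:perr}
\|p_k^i-p_k\|\le5\sqrt{t_k^i}.
\end{equation}

\begin{lem}\label{lem:settled}
If $c_k$ is settled, then $c_k+p_k$ is $\epsilon$-stationary. If also $t_k^i\le1/200$, then $y_k^i$ is $\epsilon$-stationary and $\|y_k^i-c_k-p_k\|\le6\sqrt{t_k^i}$.
\end{lem}
\begin{IEEEproof}
Write $t=t_k^i$. The distance bound follows from~\eqref{eq:perr}, as does $\|p_k^i\|<1$. The constraint in~\eqref{eq:p} is thus inactive, so $G_k^i(y_k^i)=-\mu(H_k^i)p_k^i$, with $\mu(H_k^i)\le8+2t$. Since $\|y_k^i-c_k\|\le2$, a Taylor expansion at $c_k$ gives $\|\nabla f(y_k^i)-G_k^i(y_k^i)\|\le2t+2\eta$. Hence $\|\nabla f(y_k^i)\|\le10$ and $\lambda(\nabla^2f(y_k^i))\ge-3-2\eta\ge-4$. The same computation with $t=0$ applies to $c_k+p_k$.
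\end{IEEEproof}

The auxiliary sequence in the next lemma combines the exact Newton part with the random part that the nodes actually take.

\begin{lem}\label{lem:descent}
Suppose $k'\ge\log_2M$ and $\alpha_k=1$ for all $k\ge k'$. Define $u_{k'}=c_{k'}$ and $u_{k+1}=c_k+p_k+\bar v_k$. Then, for $k\ge k'$, we have $\|u_k-c_k\|\le C\sqrt\eta\le1/4$ and
\[
\E_kf(u_{k+1})-f(u_k)\le
\begin{cases}
C\eta,&\text{if $c_k$ is settled},\\
-1/100,&\text{otherwise}.
\end{cases}
\]
\end{lem}
\begin{IEEEproof}
We have $u_{k+1}-c_{k+1}=\frac1I\sum_i(p_k-p_k^i)$. By~\eqref{eq:perr} and Lemma~\ref{lem:track}, its norm is at most $5|\mathbf t_k|_2^{1/2}\le C\sqrt\eta$.

Fix $k$. Put $H=\nabla^2f(c_k)$, $\mu=\mu(H)$, $d=u_k-c_k$ and $Q(s)=\nabla f(c_k)^\top s+\frac12s^\top Hs$. Taylor's theorem and $\E_k\bar v_k=0$ give
\begin{equation}\label{eq:taylor}
\E_kf(u_{k+1})-f(u_k)\le Q(p_k)-Q(d)+\tfrac12\E_k[\bar v_k^\top H\bar v_k]+C\eta.
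\end{equation}
The point $d$ is feasible in~\eqref{eq:p}, whose objective is $1$-strongly convex. Hence
\[
Q(p_k)+\tfrac\mu2\|p_k\|^2+\tfrac12\|p_k-d\|^2\le Q(d)+\tfrac\mu2\|d\|^2.
\]
Using $\|p_k-d\|^2\ge\frac12\|p_k\|^2-\|d\|^2$ and $\|d\|^2\le C\eta$, we obtain
\begin{equation}\label{eq:newtonpart}
Q(p_k)-Q(d)\le C\eta(1+\mu)-\tfrac14\|p_k\|^2.
\end{equation}

By~\eqref{eq:mean} and Lemma~\ref{lem:track}, $\|\bar H_k-H\|\le16\eta$ and $|\tilde\bH_k|_2\le2\eta$. Lemma~\ref{lem:v} then gives $\E_k[\bar v_k^\top H\bar v_k]\le C\eta$. If $\lambda(H)\ge-3$, then $\mu\le8$, so the right side of~\eqref{eq:taylor} is at most $C\eta-\frac14\|p_k\|^2$. This is at most $C\eta$ in any case, and at most $-1/100$ when $\|p_k\|>1/2$.

If $\lambda(H)<-3$, then $\mu=2+2|\lambda(H)|>8$ and $\lambda(\bar H_k)\le-2$. Moreover,
\[
|\lambda(\bar H_k)|-1\ge\mu/2-2-16\eta\ge\mu/5.
\]
By~\eqref{eq:newtonpart} and the second part of Lemma~\ref{lem:v}, the right side of~\eqref{eq:taylor} is at most $C\eta(1+\mu)-\mu/640\le-\mu/800\le-1/100$.
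\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main} for general $W$]
Consider first the run with $\alpha_k=0$ for $k<k_0$ and $\alpha_k=1$ for all $k\ge k_0$. It has $c_{k_0}=\bar x_0$. Summing the bound of Lemma~\ref{lem:descent}, with $k'=k_0$, gives
\[
\frac1{\bar K}\sum_{k=k_0}^{k_0+\bar K-1}\Pr(c_k\text{ is not settled})\le\frac{100\Delta}{\bar K}+C\eta\le\frac14.
\]
The run in the theorem agrees with this one up to time $k_0+K$. Hence $c_{k_0+K}$ is settled with probability at least $3/4$. Suppose it is. From then on $c_k$ and $p_k$ are constant, and we let $y$ be their sum.

For $k=2k_0+K+j$ we have $\phi_k\le2^{1-k_0-j}\le2^{1-j}/I$. By Lemma~\ref{lem:track}, $t_k^i\le\sqrt I\,|\mathbf t_k|_2\le C\eta2^{-j}$ for every $i$. Lemma~\ref{lem:settled} gives the claims on the outputs. Finally, $2k_0+K=O(\Lambda+k_0)$, and each iteration takes $m=O(\tau\log(2\omega))$ rounds.
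\end{IEEEproof}

\subsection{Undirected networks}\label{sec:undirected}

Let $W$ be symmetric. We use Chebyshev acceleration, as in~\cite{scaman}. Take $P=\mathcal T_m(W/\lambda_2)/\mathcal T_m(1/\lambda_2)$, where $\mathcal T_m$ is the Chebyshev polynomial of degree $m$. If $\lambda_2=0$, take $P=W$. Applying $P$ costs $m$ rounds, $PA=AP=A$, and
\[
\|P-A\|\le2\big(1+\sqrt{1-\lambda_2}\big)^{-m}.
\]
Choose $m=O(\log(2\omega)/\sqrt{1-\lambda_2})$ so that $\|P-A\|\le\eta^2/\omega$.

This $P$ can have negative entries, so the proof of Lemma~\ref{lem:mix} fails for $q=4$. Recovering that case by enlarging $m$ would cost a factor $\log I$. We clip the contributions of recent steps instead, replacing~\eqref{eq:xhat} by
\begin{equation}\label{eq:clip}
\hat\bx_k=P^{k+1}\bx_0+\sum_{j=1}^k\mathcal C_j(P^j\bs_{k-j}).
\end{equation}
For $j\le J=\lceil\log_2I\rceil$, the map $\mathcal C_j$ projects the entry of each node onto the ball of radius $2r$. For $j>J$ it is the identity. Without the projections,~\eqref{eq:clip} is just~\eqref{eq:xhat} unrolled. To implement it, the nodes keep the stacks $P^j\bs_{k-j}$ for $j\le J$, and one more stack holding the sum of the remaining terms. All of these are multiplied by $P$ in the same $m$ rounds.

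\begin{IEEEproof}[Proof of Theorem~\ref{thm:main} for symmetric $W$]
Section~\ref{sec:directed} used the network only through~\eqref{eq:mean} and the conclusions of Lemma~\ref{lem:track}(a). It thus suffices to check~\eqref{eq:T}. Let $\boldsymbol\xi_j=\mathcal C_j(P^j\bs_{k-j})-\bar s_{k-j}$. The projection is nonexpansive and fixes $\bar s_{k-j}$, so $|\boldsymbol\xi_j|_2\le2\eta^{2j}\alpha_{k-j}$.

For $j\le J$, all entries of $\boldsymbol\xi_j$ have norm at most $4$, so $|\boldsymbol\xi_j|_4\le(4|\boldsymbol\xi_j|_2)^{1/2}$. For $j>J$, we have $|\boldsymbol\xi_j|_4\le I^{1/4}|\boldsymbol\xi_j|_2\le2^j|\boldsymbol\xi_j|_2$. In both cases,
\[
|\boldsymbol\xi_j|_4\le3\eta^j\alpha_{k-j}\le6\eta\,2^{-j}\alpha_{k-j}.
\]
Also $|P^{k+1}\bx_0-\bar x_0|_4\le I^{1/4}\eta^{2k+2}D\le\eta2^{-k}M$. Since $\phi_k=2^{-k}M+\sum_{j=1}^k2^{-j}\alpha_{k-j}$, adding these bounds proves~\eqref{eq:T}.
\end{IEEEproof}

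\section{Step size selection for convergence to a local minimizer}\label{sec:local}

We return to~\eqref{eq:xhat}--\eqref{eq:H} with $P=W^m$, and keep the full step forever. We use the following form of the strict saddle property of~\cite{ge}.

\begin{assumption}\label{as:saddle}
Every $\epsilon$-stationary point $x$ satisfies $\lambda(\nabla^2f(x))\ge\sqrt{\delta\epsilon}$.
\end{assumption}

In this section $\epsilon$ describes the objective and is not a target accuracy. The assumption allows any number of saddle points and local minimizers. If it holds for some $\epsilon$, it holds for all smaller ones.

\begin{thm}\label{thm:conv}
Let Assumptions~\ref{as:smooth} and~\ref{as:saddle} hold. For any integer $k_0\ge0$, put $\alpha_k=0$ for $k<k_0$ and $\alpha_k=1$ otherwise. From every initialization, there exist almost surely a finite $k_1$ and a strict local minimizer $x_\star$ of $f$ such that $|\bx_k-x_\star|_4\le r\,2^{-(k-k_1)}$ for all $k>k_1$, and
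\begin{equation}\label{eq:rate}
\limsup_{k\to\infty}\,\max_i\|x_k^i-x_\star\|^{1/(mk)}\le\lambda_2.
\end{equation}
If $k_0\ge\log_2M$, then $\E k_1\le k_0+O(\Lambda)$.
\end{thm}

\begin{rem}
In~\cite[Theorem~3]{mxfh}, $\nabla^2f\succeq\beta^{-1}\Id$ everywhere. Our assumptions then hold with $\omega=1$ and $\epsilon=1/(\beta^2\delta)$, and the bound on $\|\nabla^2f^i\|$ required there is not needed. In this case one may also replace $v$ by zero, since the last case in the proof of Lemma~\ref{lem:descent} never occurs. The method and Theorem~\ref{thm:conv} are then deterministic.
\end{rem}

\begin{rem}
The number $mk$ in~\eqref{eq:rate} counts rounds. Compared with the rate $\sqrt{\lambda_2}$, the rate $\lambda_2$ asymptotically halves the number of rounds per digit of accuracy. It is exact for this method. Indeed, for $f^i(x)=\frac12\|x-b^i\|^2$, the iterates eventually satisfy $\bx_{k+1}=W^{mk}\mathbf b$.
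\end{rem}

The proof rests on the fact that the first settled point determines the limit.

\begin{lem}\label{lem:capture}
Suppose that $c_k$ is settled, $\phi_k\le2$, $\lambda(\nabla^2f(c_k+p_k))\ge4$, and $\alpha_j=1$ for all $j\ge k$. Then there is a strict local minimizer $x_\star$ such that, for all values of $z_k,z_{k+1},\dots$, we have $|\bx_j-x_\star|_4\le2^{-(j-k)}$ for $j>k$, and~\eqref{eq:rate} holds.
\end{lem}
\begin{IEEEproof}
Let $y=c_k+p_k$. On the unit ball around $y$ we have $\nabla^2f\succeq3\Id$. So $p_k$ is the plain Newton step, and $\|\nabla f(y)\|\le\eta/8$. It follows that $f>f(y)$ on the boundary of this ball. Hence $f$ has a strict local minimizer $x_\star$ in its interior, and $\|x_\star-y\|\le\eta/24$. In particular, $\|\bar x_k-x_\star\|\le2/3$. Put
\[
d_j=|\bx_j-x_\star|_4,\qquad w_j=|\tilde\bH_j|_4+|\tilde\bG_j(x_\star)|_2^{1/2},\qquad U_j=w_j+\sqrt\eta\,d_j.
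\]
By Lemma~\ref{lem:track}, $d_k\le17$ and $w_k\le2\eta+\sqrt{6\eta}$. Thus $U_k\le20\sqrt\eta$.

Suppose $j\ge k$ and $\|\bar x_j-x_\star\|\le2/3$. Let
\[
e^i=\|\hat x_j^i-\bar x_j\|+\|H_j^i-\nabla^2f(x_\star)\|+\|G_j^i(x_\star)\|^{1/2}.
\]
Lemma~\ref{lem:mix} and~\eqref{eq:mean} give $|\mathbf e|_4\le w_j+(2\eta+\sqrt{\eta/2})d_j\le U_j$.

If $e^i\le1/4$, then $H_j^i\succeq2\Id$, so $\mu(H_j^i)=0$ and $v(H_j^i,z_j)=0$. The zero of the affine map $G_j^i$ lies within $\frac1{32}+\frac23+\frac14<1$ of $\hat x_j^i$. Node $i$ therefore moves to it:
\begin{equation}\label{eq:newton}
x_{j+1}^i-x_\star=-(H_j^i)^{-1}G_j^i(x_\star).
\end{equation}
This vector has norm at most $e^i$. If instead $e^i>1/4$, then $\|x_{j+1}^i-x_\star\|\le e^i+\frac23+2\le12e^i$. Together, the two cases give $d_{j+1}\le12U_j$.

By~\eqref{eq:Hrec}--\eqref{eq:Grec} with $y=x_\star$, we have $w_{j+1}\le\sqrt\eta\,w_j+\eta(d_j+d_{j+1})$. Hence
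\[
U_{j+1}\le\sqrt\eta\,U_j+2\sqrt\eta\,d_{j+1}\le25\sqrt\eta\,U_j\le U_j/2.
\]
Since $12U_k\le1/2$ and $\|\bar x_{j+1}-x_\star\|\le d_{j+1}$, the argument continues by induction. It gives $U_j\to0$ and $d_j\le2^{-(j-k)}$ for all $j>k$.

For large $j$, equation~\eqref{eq:newton} thus holds at every node, and~\eqref{eq:mean} gives
\[
d_{j+1}\le I^{1/4}\big(|\tilde\bG_j(x_\star)|_2+d_j^2\big).
\]
Let $\varrho=\limsup_jd_j^{1/j}\le1/2$. The linear recursion~\eqref{eq:Grec} has an input of size $O(d_j^2+d_{j+1}^2)$, so
\[
\limsup_j|\tilde\bG_j(x_\star)|_2^{1/j}\le\max\{\rho(P-A),\varrho^2\}.
\]
Therefore $\varrho\le\max\{\rho(P-A),\varrho^2\}$. As $\varrho<1$, this forces $\varrho\le\rho(P-A)=\lambda_2^m$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:conv}]
Let $k'=\max\{k_0,\lceil\log_2M\rceil\}$, and let $k_1$ be the first $k\ge k'$ at which $c_k$ is settled. Summing the bound of Lemma~\ref{lem:descent} up to $\min\{k,k_1\}$ and letting $k\to\infty$, we get
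\[
\E[k_1-k']\le100\big(\E f(c_{k'})-\inf f\big).
\]
The right side is finite because $\|c_{k'}-c_0\|\le2k'$. If $k'=k_0$, it is at most $100\Delta$, which is $O(\Lambda)$ in the original units. By Lemma~\ref{lem:settled} and Assumption~\ref{as:saddle}, $\lambda(\nabla^2f(c_{k_1}+p_{k_1}))\ge4$. Lemma~\ref{lem:capture} completes the proof.
\end{IEEEproof}

For coercive objectives, the global Lipschitz condition can be dropped too.

\begin{cor}\label{cor:coercive}
Let each $f^i$ be three times continuously differentiable. Suppose that $f(x)\to\infty$ as $\|x\|\to\infty$, that the critical points of $f$ form a bounded set, and that $\lambda(\nabla^2f)\ne0$ at each of them. For every initialization there are $\delta,\epsilon_0>0$ with the following property. For $\omega=1$, $\epsilon\le\epsilon_0$ and $k_0\ge\log_2M$, the method of Theorem~\ref{thm:conv} converges almost surely to a strict local minimizer, and~\eqref{eq:rate} holds.
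\end{cor}
\begin{IEEEproof}
We use the original units. Choose $b$ larger than $f(\bar x_0)$ and than all critical values. Let $S=\{f\le b+1\}$, and let $B$ be a closed ball containing the initial points and all points within distance $1$ of $S$. Multiply the $f^i$ by a smooth compactly supported function equal to one near $B$. The new functions satisfy Assumption~\ref{as:smooth} with $\omega=1$ and some $\delta$. We run the method on them, and show that for small $\epsilon$ it evaluates them only in $B$.

Up to time $k_0$ the iterates lie in the convex hull of the initial points. Afterwards, by Lemmas~\ref{lem:track} and~\ref{lem:descent}, the points $x_k^i$, $c_k$, $c_k+p_k$ and $u_{k+1}$ lie within $CI^{1/4}r$ of $u_k$. Since $r\to0$ with $\epsilon$, it suffices to show that $u_k\in S$ for all $k\ge k_0$. This holds at $k_0$, and we proceed by induction. Below, $O(\cdot)$ depends on $f$ and $B$, but not on $\epsilon\le1$.

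If $f(u_k)<b$, then $f(u_{k+1})\le b+O(r)\le b+1$. If $b\le f(u_k)\le b+1$, the norm of $g=\nabla f(c_k)$ is bounded away from zero for small $r$. Comparing $p_k$ with $-rg/\|g\|$ in~\eqref{eq:p} gives $g^\top p_k\le-r\|g\|+O(r^2)$. Since $\|\bar v_k\|\le r/2$ and $\|u_k-c_k\|\le r/4$,
\[
f(u_{k+1})-f(u_k)\le-r\|g\|/4+O(r^2)<0.
\]

Finally, the proof of Theorem~\ref{thm:conv} uses Assumption~\ref{as:saddle} only at $c_{k_1}+p_{k_1}\in B$. The assumption holds on $B$ for all small $\epsilon$. Otherwise, compactness would give a critical point with $\lambda(\nabla^2f)=0$.
\end{IEEEproof}

\begin{rem}
The localization problem of~\cite{mxfh} has $f^i(x)=(\|x-a^i\|^2-\zeta^i)^2$, with sensor positions $a^i$ and measurements $\zeta^i$. Then $f$ equals $\|x\|^4$ plus terms of lower degree, so it is coercive and its critical set is bounded. Corollary~\ref{cor:coercive} applies whenever no critical point has smallest Hessian eigenvalue zero.
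\end{rem}

\section{A worst-case example}\label{sec:lower}

We now show that the leading terms in Theorem~\ref{thm:main} cannot be reduced. We use the network version of the class of algorithms in~\cite{cdhs1}.

\begin{defn}
In a \emph{zero-respecting} method, each node has a set of available coordinates, which is initially empty. It queries and outputs only points supported on this set. A query makes available every coordinate involved in a nonzero partial derivative, of any order, of the local function at the queried point. A round makes the available coordinates of each node available to its out-neighbors.
\end{defn}

The definition puts no limit on local computation, message size or randomness. Both versions of our method are zero-respecting when started at the origin. Indeed, suppose that an entry of $g$ and the corresponding row of $H$ vanish. Then that entry of $p(g,H)$ vanishes, by symmetry and uniqueness of the minimizer. So does that entry of $v(H,z)$, because the range of $Y(H)$ is contained in that of $H$.

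\begin{thm}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. For every $n\ge1$ there are a directed network with $n\le\tau\le36n$ and an undirected network with $n\le(1-\lambda_2)^{-1/2}\le3n$, each having $6n$ nodes, on which the following holds. For all $\Delta,\delta,\epsilon$ with $\Lambda\ge C_0$, there are a dimension $N$ and functions satisfying Assumption~\ref{as:smooth} with $\omega=1$ and $f(0)-\inf f\le\Delta$, such that every zero-respecting method needs at least $n\Lambda/C_0$ rounds before any node outputs a point with $\|\nabla f\|\le\epsilon$.
\end{thm}

The proof splits a chain function between two distant groups of nodes. This device comes from lower bounds for convex problems~\cite{as,scaman}, and chain functions were used for first order methods on nonconvex problems in~\cite{sunhong}. We take the chain from Carmon et al.

\begin{lem}[{\cite[Section~4]{cdhs1}}]\label{lem:chain}
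There are smooth $\Psi,\Phi:\R\to\R$, bounded together with each of their derivatives, with $\Psi=0$ on $(-\infty,1/2]$, such that the following holds for every $N$. Denote the coordinates of $x\in\R^N$ by $x_{(j)}$, and let
\[
F_1(x)=-\Psi(1)\Phi(x_{(1)}),\qquad
F_j(x)=\Psi(-x_{(j-1)})\Phi(-x_{(j)})-\Psi(x_{(j-1)})\Phi(x_{(j)}),\quad2\le j\le N.
\]
Then $F=\sum_jF_j$ satisfies $F(0)-\inf F\le12N$, and $\|\nabla F(x)\|>1$ whenever $x_{(N)}=0$.
\end{lem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
The undirected network is the ring on $6n$ nodes, with gain $1/2$ on each self-loop and $1/4$ on each link. It has $1-\lambda_2=\sin^2(\pi/(6n))$, which gives the stated bounds.

For the directed network put $L=3n$. Its nonzero gains are $w^{j+1,j}=1$ for $1\le j<L$ and
\[
w^{i,L}=w^{1,j}=\frac1L,\qquad w^{i,j}=\frac{L-1}{L^2},\qquad L<i,j\le2L.
\]
This matrix is doubly stochastic. Consider the Markov chain that moves from $j$ to $i$ with probability $w^{i,j}$. From any state, it enters $\{L+1,\dots,2L\}$ within $L$ steps. While there, it stays with probability $1-1/L$ per step, at a uniformly distributed state. It is at a prescribed state at time $2L$ if it leaves at the appropriate moment, or stays throughout and lands on that state. Hence every entry of $W^{2L}$ is at least $(1-1/L)^{2L}/L\ge1/(16L)$.

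So $W$ is primitive, and $W^{2L}=\frac18A+\frac78W'$ with $W'$ doubly stochastic. This gives $\|W^{2L}-A\|\le7/8$, and $\tau\le12L=36n$ since $(7/8)^6<1/2$. For $t\le n$, the matrix $W^t-A$ shifts the vector $(1,-1,0,\dots,0)^\top$ by $t$ places and preserves its norm. Thus $\tau>n$.

In both networks, every path from $S_1=\{1,\dots,n\}$ to $S_2=\{2n+1,\dots,3n\}$ has more than $n$ links. Let $F_{\rm odd}$ and $F_{\rm even}$ be the sums of the $F_j$ over odd and even $j$. Each is a sum of terms that depend on disjoint sets of at most two coordinates. Their Hessians are therefore Lipschitz in the Frobenius norm, with an absolute constant $C_1$. Put
\[
a=\sqrt{6C_1\epsilon/\delta},\qquad N=\Big\lfloor\frac{\Delta}{12\epsilon a}\Big\rfloor,\qquad
f^i(x)=\begin{cases}
6\epsilon aF_{\rm odd}(x/a),&i\in S_1,\\
6\epsilon aF_{\rm even}(x/a),&i\in S_2,\\
0,&\text{otherwise}.
\end{cases}
\]
Then $f(x)=\epsilon aF(x/a)$, Assumption~\ref{as:smooth} holds with $\omega=1$, and $f(0)-\inf f\le\Delta$. By Lemma~\ref{lem:chain}, a point with $\|\nabla f\|\le\epsilon$ has $x_{(N)}\ne0$.

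The term $F_{j+1}$ vanishes near every point with $x_{(j)}=0$. So a query can make coordinate $j$ newly available only at a node that holds $F_j$ and, if $j\ge2$, already has coordinate $j-1$. Let $t_j$ be the least number of rounds after which coordinate $j$ is available somewhere. Then $t_j\ge t_{j-1}$. For even $j$, coordinate $j-1$ must first travel from $S_1$ to $S_2$, so $t_j\ge t_{j-1}+n$. Hence $t_N\ge n\lfloor N/2\rfloor$. Since $N=\lfloor\Lambda/(12\sqrt{6C_1})\rfloor$, the theorem follows for large enough $C_0$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}

We showed that a Newton method based on average consensus can be globally convergent without convexity and without bounded Hessians. It finds approximate second order stationary points in a number of rounds whose leading term is optimal among zero-respecting methods, on both directed and undirected networks. For strict saddle objectives, it brings all nodes to a common local minimizer at the rate of average consensus. The guarantees are theoretical, and we made no attempt to optimize the absolute constants. The method exchanges full Hessians, needs bounds on $\delta$, $\omega$ and the averaging time, and uses shared random bits. We leave open whether the same round complexity is possible without those bits.

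\appendices

\section{Sensitivity of the regularized Newton step}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:p}]
Write $p=p(g,H)$, $p'=p(g',H')$, $\mu=\mu(H)$ and $\mu'=\mu(H')$. Both steps lie in the unit ball, so we may assume $t\le1$. The optimality conditions are
\[
g+(H+\mu\Id)p+\kappa p=0,\qquad g'+(H'+\mu'\Id)p'+\kappa'p'=0,
\]
where $\kappa,\kappa'\ge0$, and a multiplier is positive only if its step has norm one. Let $q=p'+d$. Subtracting the two conditions gives
\begin{equation}\label{eq:kkt}
(H+\mu\Id)(q-p)+\kappa'p'-\kappa p=w,\qquad w=-e-(H'-H)q+(\mu-\mu')p'+\mu d.
\end{equation}
Since $\|q\|\le2$ and $|\mu-\mu'|\le2\|H'-H\|$, we have $\|w\|\le(4+\mu)t$.

If $\kappa'>0$, then $\|p'\|=1\ge\|p\|$, so $p'^\top(p'-p)\ge\frac12\|p'-p\|^2$. The same holds with the roles of $p$ and $p'$ exchanged. Taking the inner product of~\eqref{eq:kkt} with $q-p=(p'-p)+d$ and using~\eqref{eq:sc}, we get
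\[
(1+\mu/2)\|q-p\|^2+(\kappa+\kappa')\big(\tfrac12\|p'-p\|^2-t\big)\le(4+\mu)t\|q-p\|.
\]
If $\|p'-p\|^2\le2t$, we are done. Otherwise the second term is nonnegative, so $\|q-p\|\le4t$. Then $\|p'-p\|\le5t\le5\sqrt t$.
\end{IEEEproof}

\section{Averaging directions of negative curvature}

\begin{lem}\label{lem:Y}
For all symmetric $H$ and $H'$, $\|Y(H)-Y(H')\|_\F^2\le9\|H-H'\|_\F$.
\end{lem}
\begin{IEEEproof}
Let $t=\|H-H'\|_\F$. Since $\|Y(\cdot)\|_\F\le1$, we may assume $t\le1$. By symmetry, we may assume $\nu(H')\ge\nu(H)$. The matrix $Z=(-H-\nu(H')\Id)_+$ satisfies $\|Z-Y(H')\|_\F\le t$. If the two thresholds are equal, then $Z=Y(H)$ and we are done.

Otherwise $\nu(H')>1$, so minimality and continuity give $\|Y(H')\|_\F=1$. Hence $\|Z\|_\F\ge1-t$. The matrices $Z$ and $Y(H)$ are diagonal in a common orthonormal basis, and $0\preceq Z\preceq Y(H)$. Therefore
\[
\|Y(H)-Z\|_\F^2\le\|Y(H)\|_\F^2-\|Z\|_\F^2\le2t,
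\]
and $\|Y(H)-Y(H')\|_\F\le t+\sqrt{2t}\le3\sqrt t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:v}]
Let $w^i=\Pi(Y(H^i)z)$, so that $\bar v=\bar w/2$. Each $w^i$ is odd in $z$, hence $\E\bar v=0$. Since $(H^i)_+w^i=0$ and $\|w^i\|\le1$,
\[
(w^i)^\top\bar H_+w^i\le\|\bar H_+-(H^i)_+\|_\F\le\|\bar H-H^i\|_\F.
\]
By convexity of the quadratic form of $\bar H_+$, we get $\bar w^\top\bar H\bar w\le\bar w^\top\bar H_+\bar w\le h$. This proves the first bound.

Now let $\lambda(\bar H)\le-2$ and $h\le1/150$. Put $Y=Y(\bar H)$, $\nu=\nu(\bar H)$ and $w=\Pi(Yz)$. Since $\|(-\bar H-\Id)_+\|_\F\ge1$, we have $\|Y\|_\F=1$. Since $\|Y\|\le1$, we have $\nu\ge|\lambda(\bar H)|-1$. The variable $X=\|Yz\|^2$ satisfies $\E X=1$ and
\[
\E X^2=1+2\sum_{a\ne b}(Y^2)_{ab}^2\le3.
\]
As $\|w\|^2=\min\{X,1\}\ge X-X^2/4$, it follows that $\E\|w\|^2\ge1/4$. The map $\Pi$ is nonexpansive, so Lemma~\ref{lem:Y} gives
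\[
\E\|\bar w-w\|^2\le\frac1I\sum_i\|Y(H^i)-Y\|_\F^2\le9h.
\]
Let $E$ be the orthogonal projector onto the range of $Y$. Then $Ew=w$, so
\[
\E\|E\bar w\|^2\ge\tfrac12\E\|w\|^2-\E\|\bar w-w\|^2\ge\tfrac18-9h\ge\tfrac1{16}.
\]
Finally $\bar H\preceq\bar H_+-\nu E$, which gives $\E[\bar w^\top\bar H\bar w]\le h-\nu/16$. Dividing by $4$ proves the second bound.
\end{IEEEproof}

\end{document}
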